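# Efficient Estimation of the Extreme Value Index from Clustered Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency bound for an extreme value index $\gamma\in\mathbb R$ is determined for stationary sequences whose extremes form clusters of unknown law. The assumptions are $\beta$-mixing, a second-moment condition on the cluster size, and a second-order condition on the joint tails. When the bias is negligible, the bound on the asymptotic variance of regular estimators is $\theta^{-1}\{\gamma^2+(1+2\gamma)_+/(1+J)\}$. Here $\theta$ is the extremal index and $J\in[0,\infty]$ is a Fisher information carried by the spacings within a cluster. Asymptotic unbiasedness against second-order terms of a given index $\rho<0$ multiplies the bound by exactly $(1-1/\rho)^2$, whatever the cluster law. Explicit location and scale invariant estimators come arbitrarily close to both bounds, and reach them if their number of estimating equations grows slowly enough. The bounds can be far below those for independent data.

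*AMS Subject Classification:* primary 62G32; secondary 62G20, 62M10

*Keywords:* Extreme value index; Cluster of extremes; Semiparametric efficiency; Generalized Pareto distribution; Bias reduction

## 1 Introduction

For independent data, Segers (2005) found the best estimators of the extreme value index $\gamma$ among the linear combinations of log-spacings of order statistics, with and without a constraint of asymptotic unbiasedness. In many applications, however, extremes arrive in clusters. Both optimization problems are solved here for clustered extremes, and over all regular estimators. The spacings within a cluster turn out to contain information on $\gamma$, which can outweigh the loss caused by the dependence.

Write $h_\gamma(y)=(y^\gamma-1)/\gamma$, with $h_0=\log$, and let $H_\gamma(x)=1-(1+\gamma x)_+^{-1/\gamma}$, $x\ge0$, be the generalized Pareto distribution (GPD). A distribution function $F$ lies in the domain of attraction $D(G_\gamma)$ if its rescaled excesses over high thresholds converge in law to $H_\gamma$ (Pickands, 1975). For an estimator using $k$ exceedances, the asymptotic variance is that of $k^{1/2}(\widehat\gamma-\gamma)$. The minimal variances of Segers (2005) are
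$$V(\gamma)=\gamma^2+(1+2\gamma)_+\qquad\text{and}\qquad(1-1/\rho)^2V(\gamma),\tag{1.1}$$
for $\gamma\neq-1/2$, the second applying when the bias from a second-order term of index $\rho<0$ has to vanish. Drees (1998) had obtained the same values for smooth tail functionals, and Segers conjectured that their optimality extends to a larger class of estimators.

For time series, two methods are in common use. One fits the GPD to the cluster maxima (Davison and Smith, 1990). The other fits it to all exceedances (Fawcett and Walshaw, 2007). The asymptotic theory of the second method is due to Hsing (1991) and Drees (2000, 2003), with bias corrections by de Haan, Mercadier and Zhou (2016); see Bücher and Zhou (2021) for a review. With either method, clustering increases the variance of the maximum likelihood estimator. The dependence has been put to use in autoregressions (Resnick and Stărică, 1997) and in parametric Markov models (Smith, Tawn and Coles, 1997). We know of no published efficiency bound for $\gamma$ when the cluster law is left unspecified.

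Under the mixing, cluster size and second-order conditions of Section 3, we show that (1.1) has to be replaced by
$$V_*=\frac1\theta\left\{\gamma^2+\frac{(1+2\gamma)_+}{1+J}\right\}\qquad\text{and}\qquad V_*(\rho)=(1-1/\rho)^2V_*,\tag{1.2}$$
for every real $\gamma$. Here $\theta$ is the extremal index and $J$ is defined in (4.1). Without clusters, $\theta=1$ and $J=0$.

The formula has a simple reading. In a GPD with scale $\sigma$, the term $(1+2\gamma)_+$ is the cost of not knowing $\sigma/\gamma$. In a cluster with maximal excess $M$, the spacings below the maximum are $\sigma+\gamma M$ times a variable independent of $M$. Comparing high clusters with low ones therefore gives information on $\sigma/\gamma$, even though the law of that variable is unknown. For a max-autoregressive sequence with $\gamma=0.1$ and $\theta=1/2$, the two usual methods have variances $2.42$ and $3.63$, independent data give $1.21$, and $V_*=0.02$.

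Section 2 introduces a family of estimators, and Section 3 gives its limit theory. Section 4 identifies the optimal members and proves that no regular estimator does better. Examples follow in Section 5. The proofs are in Appendices A and B.

## 2 Description of the Estimators

How can the shape of a cluster be used if its law is unknown? We start from the limit model. Put $q(y)=(1-e^{-\gamma y})/\gamma$, with $q(y)=y$ if $\gamma=0$.

**Definition 2.1** *Let $R=(R_t)_{t\in\mathbb Z}$ be a random element of $[0,\infty]^{\mathbb Z}$ with $R_0=0$ and $R_t>0$ for $t<0$. Let $Y$ be standard exponential and independent of $R$, and put $M=h_\gamma(e^Y)$. The cluster with index $\gamma$ and spacings $R$ is*
$$\xi_t=\{M-(1+\gamma M)R_t\}_+=e^{\gamma Y}\{q(Y)-R_t\}_+,\qquad t\in\mathbb Z.$$
*Its size $K=\#\{t:\xi_t>0\}$ is assumed to satisfy $EK^2<\infty$, and $\theta=1/EK$.*

If $R_t=q(r)$, then $\xi_t=h_\gamma(e^{Y-r})_+$. So this is the cluster of Basrak and Segers (2009) and Planinić and Soulier (2018), anchored at its first maximum and moved from the Pareto scale to the GPD scale. Moreover,
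$$\text{given }R\text{ and }\xi_t>0,\text{ the variable }\xi_t\text{ has law }H_\gamma.\tag{2.1}$$

Let $\mathcal T_d$ be the space of $C^\infty$ functions $\phi$ of $(x_{-d},\dots,x_d)$ that vanish at $0$ and do not change when a coordinate is replaced by its nearest point in $[1/d,d]$. We view the *test functions* $\phi\in\mathcal T=\bigcup_d\mathcal T_d$ as functions on $\mathbb R^{\mathbb Z}$. Writing $x_{t+\cdot}$ for the shifted sequence, define
$$S\phi(x)=\sum_{t\in\mathbb Z}\phi(x_{t+\cdot}),\qquad\nu(\phi)=\theta E[S\phi(\xi)],\qquad\langle\phi,\chi\rangle=\theta E[S\phi(\xi)S\chi(\xi)],$$
and $\|\phi\|^2=\langle\phi,\phi\rangle$. These are finite, because $|S\phi(\xi)|\le(2d+1)K\sup|\phi|$ on $\mathcal T_d$. The operators
$$D_0=\sum_t\frac\partial{\partial x_t},\qquad D_1=\sum_tx_t\frac\partial{\partial x_t},\qquad T_\gamma=D_0+\gamma D_1$$
map $\mathcal T_d$ into itself. We write $T=T_\gamma$. Threshold stability of the cluster yields (Lemma A.1)
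$$\nu(\phi)=\nu(D_0\phi)+\gamma\,\nu(D_1\phi),\qquad\phi\in\mathcal T.\tag{2.2}$$
This identity is linear in $\gamma$ and holds for every law of $R$. Estimation from such identities is known in parametric models as Stein's method of moments (Ebner et al., 2023).

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $X_1,\dots,X_n$, and put $Q_j=X_{n-\lfloor k/j\rfloor,n}$. To standardize the data we use the fit of Pickands (1975):
$$\overline\gamma=\log_2\frac{Q_8-Q_4}{Q_4-Q_2},\qquad\overline a=\frac{Q_4-Q_2}{h_{\overline\gamma}(4)-h_{\overline\gamma}(2)},\qquad\overline b=\max\{Q_1,\,Q_2-\overline a\,h_{\overline\gamma}(2)\}.$$
Set $\widehat Z_t=(X_t-\overline b)/\overline a$ for $1\le t\le n$ and $\widehat Z_t=0$ otherwise, and let $\widehat\nu(\phi)=k^{-1}\sum_{t=1}^n\phi(\widehat Z_{t+\cdot})$. Any estimator whose formula is undefined is set to zero.

**Definition 2.2** *For $\chi,\chi_0\in\mathcal T$, put*
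$$\widehat\gamma_{n,k}(\chi,\chi_0)=\frac{\widehat\nu(\chi)\,\widehat\nu(D_0\chi_0)-\widehat\nu(\chi_0)\,\widehat\nu(D_0\chi)}{\widehat\nu(D_1\chi)\,\widehat\nu(D_0\chi_0)-\widehat\nu(D_1\chi_0)\,\widehat\nu(D_0\chi)}.$$

This is the value of $\gamma$ obtained by solving $\widehat\nu(\phi)=\sigma\widehat\nu(D_0\phi)+\gamma\widehat\nu(D_1\phi)$, $\phi\in\{\chi,\chi_0\}$, for $(\sigma,\gamma)$. It is location and scale invariant and uses only the $k+1$ largest observations and their times. No clusters have to be identified.

**Example 2.3** Let $\chi$ and $\chi_0$ be smoothed indicators of $\{x_0>c\}$ and $\{x_0>c_0\}$. The estimator is then the slope of the empirical reciprocal hazard rate between $c_0$ and $c$. Like the generalized Pickands estimators, it ignores the time order. A test function of both $x_0$ and $x_1$ also responds to the spacing between consecutive exceedances.

## 3 Large Sample Properties

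### 3.1 Weak Consistency

Throughout, $k=k_n\to\infty$ and $k/n\to0$. The sequence $(X_t)$ is stationary. To cover local alternatives, its law may depend on $n$, and we then speak of an *array*. Put $Z_t=(X_t-b_n)/a_n$ for constants $a_n>0$ and $b_n$.

**Condition 3.1** *For some cluster as in Definition 2.1, $(n/k)P(Z_0>0)\to1$ and $(n/k)E\phi(Z)\to\nu(\phi)$ for all $\phi\in\mathcal T$.*

**Condition 3.2** *Let $\beta_n(\cdot)$ be the $\beta$-mixing coefficients of $((Z_t)_+)_t$. There are integers $l_n\to\infty$ and $m_n$ such that $l_n/m_n$, $m_n^2/k$, $m_nk/n$ and $(n/m_n)\beta_n(l_n)$ tend to zero, and*
$$\lim_{j_0\to\infty}\limsup_{n\to\infty}\frac nk\sum_{j=j_0}^{2m_n}P(Z_0>0,Z_j>0)=0.\tag{3.1}$$

Conditions of this kind are customary; see Drees and Rootzén (2010), Kulik, Soulier and Wintenberger (2019), and Drees, Janßen and Neblung (2021). The last two papers verify them for classes of Markov models.

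**Theorem 3.3** *Assume Conditions 3.1 and 3.2. Then $(\overline\gamma,\ \overline a/a_n,\ (\overline b-b_n)/a_n)\xrightarrow{p}(\gamma,1,0)$. If $\nu(D_1\chi)\nu(D_0\chi_0)\ne\nu(D_1\chi_0)\nu(D_0\chi)$, then $\widehat\gamma_{n,k}(\chi,\chi_0)\xrightarrow{p}\gamma$.*

### 3.2 Second-Order Conditions

The bias is governed by the error in (2.2) at a finite threshold. For real $c\ne0$ let $P_c=1-(1-T)/c$, and let $P_{-\infty}$ be the identity, in line with the convention $1/(-\infty)=0$.

**Condition 3.4** *The law of $X_0$ lies in $D(G_{\gamma_n})$, where $\gamma_n\to\gamma$. For every $\phi\in\mathcal T$,*
$$B_n(\phi)=k^{1/2}\,\frac nk\,E[(1-T_{\gamma_n})\phi(Z)]$$
*has a finite limit $B(\phi)$. For a given $\rho\in[-\infty,0)$, we have $B(P_\rho\phi)=0$ whenever $\nu(D_0\phi)=0$.*

The case $\rho=-\infty$ is that of negligible bias. A finite $\rho$ arises from second-order regular variation, as follows.

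**Proposition 3.5** *Let $(X_t)$ be a fixed stationary sequence with tail quantile function $U=(1/(1-F))^{\leftarrow}$. Let $a$ and $A$ be positive functions, $A$ being regularly varying with index $\rho<0$. Suppose that $F\in D(G_\gamma)$ and that, as $x\to\infty$,*

*(a) $\{U(xy)-U(x)\}/a(x)-h_\gamma(y)$ and $a(xy)/a(x)-y^\gamma$ are $O(A(x))$ for each $y>1$;*

*(b) for every finite nonempty $I\subset\mathbb Z$,*
$$\frac1{A(x)}\Big[xP\{X_t>U(x)+a(x)z_t,\ t\in I\}-\theta\sum_jP(\xi_{j+t}>z_t,\ t\in I)\Big]$$
*converges locally uniformly in $z\in(0,\infty)^I$.*

*If $k^{1/2}A(n/k)$ has a finite limit $A_0$, then Conditions 3.1 and 3.4 hold with $b_n=U(n/k)$, $a_n=a(n/k)$, $\gamma_n=\gamma$ and this $\rho$. If $A_0=0$, then $B=0$.*

Part (a) follows from the marginal second-order condition of Segers (2005). Part (b) is its counterpart for the joint tails.

### 3.3 Asymptotic Normality

Define
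$$\mathcal A=\{\phi\in\mathcal T:\nu(D_0\phi)=0,\ \nu(D_1\phi)=1\},\qquad v(\phi)=\|(1-T)\phi\|^2.$$
By (2.1), $\nu(\phi)=\int\phi\,dH_\gamma$ if $\phi$ depends on one coordinate. Hence the functionals $\nu\circ D_0$ and $\nu\circ D_1$ are linearly independent, and $\mathcal A$ is not empty.

**Theorem 3.6** *Assume Conditions 3.1, 3.2 and 3.4. Let $\chi\in\mathcal A$ and $\nu(D_0\chi_0)\neq0$. Let $\chi_n$ be random elements of a fixed finite-dimensional subspace of $\mathcal T$ with $\chi_n\xrightarrow{p}\chi$. Then*
$$k^{1/2}\{\widehat\gamma_{n,k}(\chi_n,\chi_0)-\gamma_n\}\Rightarrow N(B(\chi),v(\chi)).$$

By Lemma A.1, every $P_c$ maps $\mathcal A$ into itself. The choice $\chi=P_\rho\phi$ with $\phi\in\mathcal A$ thus gives an asymptotically unbiased estimator.

## 4 Optimal Members and the Efficiency Bound

How small can $v$ be made, and can an estimator outside the family do better?

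Given $Y=y$, the spacings are observed up to censoring at $q(y)$. Let $\mathcal G_y$ consist of the $C^\infty$ functions $g$ of finitely many coordinates such that $g(\cdot)=g(\cdot\wedge c)$ for some $c<q(y)$. Put $\dot g(R)=(d/ds)g(e^sR)|_{s=0}$, and define
$$I(y)=\sup_{g\in\mathcal G_y}\frac{\{E\dot g(R)\}^2}{Eg(R)^2},\qquad J=\int_0^\infty(1+2\gamma)e^{-(1+2\gamma)y}I(y)\,dy,\tag{4.1}$$
where $0/0=0$. Thus $I(y)\in[0,\infty]$ is the Fisher information for a common scale factor in the censored spacings, in the variational form of Huber (1964). No density is required. The number $J$ is defined for $\gamma>-1/2$. For $\gamma\le-1/2$, formula (1.2) means $V_*=\gamma^2/\theta$.

**Theorem 4.1** *For every $\gamma\in\mathbb R$ and every cluster as in Definition 2.1:*

*(i) $\inf_{\phi\in\mathcal A}v(\phi)=V_*$.*

*(ii) $\inf_{\phi\in\mathcal A}v(P_\rho\phi)=(1-1/\rho)^2V_*$ for all $\rho<0$.*

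*(iii) If $\phi\in\mathcal A$ depends on one coordinate only, then $v(\phi)\ge V(\gamma)/\theta$.*

To approach these infima from the data, we use optimally weighted moment equations (Hansen, 1982) and let their number increase, as in Chamberlain (1987).

For $j\ge1$, fix a $C^\infty$ function $f_j$ that equals $0$ on $(-\infty,1/(j+1)]$, equals $1$ on $[j+1,\infty)$, and has a positive derivative in between. Let $\phi_1,\phi_2,\dots$ enumerate all finite nonempty products of factors $f_j(x_t)$, with $j\ge1$, $t\in\mathbb Z$, and repetitions allowed.

Given $\overline\rho\in[-\infty,0)$, put $\overline P=1-(1-T_{\overline\gamma})/\overline\rho$. For $i\le n/m_n$ and $j\le p$, let
$$s_{ij}=\sum_{t=(i-1)m_n+1}^{im_n}(1-T_{\overline\gamma})\overline P\phi_j(\widehat Z_{t+\cdot}).$$
Let $\widehat\Gamma$ be the $p\times p$ matrix with entries $k^{-1}\sum_is_{ij}s_{ij'}$, and let $\widehat\Delta$ be the $p\times2$ matrix with rows $(\widehat\nu(D_0\phi_j),\widehat\nu(D_1\phi_j))$. With $W=(\widehat\Gamma+p^{-1}\mathrm{Id})^{-1}$, define
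$$\widehat w=W\widehat\Delta(\widehat\Delta^\top W\widehat\Delta)^{-1}\binom01,\qquad\widehat\gamma^{(p)}=\widehat\gamma_{n,k}\Big(\sum_{j\le p}\widehat w_j\overline P\phi_j,\ \sum_{j\le p}\phi_j\Big).$$

Fix $\gamma$, the law of $R$, the index $\rho\in[-\infty,0)$, and sequences $k_n,l_n,m_n$ with the growth rates of Condition 3.2. Let $\mathcal P$ be the class of all arrays that satisfy Conditions 3.1, 3.2 and 3.4 with these ingredients.

**Theorem 4.2** *Take an array in $\mathcal P$ and suppose that $1/\overline\rho\xrightarrow{p}1/\rho$.*

*(i) There are $p_0$ and numbers $V_p\to V_*(\rho)$, the same throughout $\mathcal P$, such that for each $p\ge p_0$,*
$$k^{1/2}(\widehat\gamma^{(p)}-\gamma_n)\Rightarrow N(0,V_p),\qquad\widehat w^\top\widehat\Gamma\widehat w\xrightarrow{p}V_p.$$

*(ii) There is a sequence $\overline p_n\to\infty$, depending on the array and on $\overline\rho$, such that whenever $p_n\to\infty$ and $p_n\le\overline p_n$,*
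$$k^{1/2}(\widehat\gamma^{(p_n)}-\gamma_n)\Rightarrow N(0,V_*(\rho)).$$
*The same convergence then holds under every array in $\mathcal P$ that is contiguous to the given one.*

Call an estimator $\widetilde\gamma_n$ *regular* if $k^{1/2}(\widetilde\gamma_n-\gamma_n)$ has one and the same limit law throughout $\mathcal P$. With $\overline\rho=\rho$, the estimators in part (i) are regular. By the next theorem, the infimum of the asymptotic variance over all regular estimators is therefore exactly $V_*(\rho)$.

**Theorem 4.3** *Suppose $V_*>0$. The class $\mathcal P$ contains mutually contiguous arrays $\mathbb P_{n,s}$, $s\in\mathbb R$, with indices $\gamma_{n,s}=\gamma+sk^{-1/2}$, such that the following hold for all estimators $\widetilde\gamma_n=\widetilde\gamma_n(X_1,\dots,X_n)$.*

*(i) If $k^{1/2}(\widetilde\gamma_n-\gamma_{n,s})$ has a limit law under $\mathbb P_{n,s}$ that does not depend on $s$, then this law is the convolution of $N(0,V_*(\rho))$ with a probability measure.*

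*(ii) For every bounded, continuous, even $\ell\ge0$ that is nondecreasing on $[0,\infty)$,*
$$\sup_{\Sigma\subset\mathbb R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{s\in\Sigma}E_{n,s}\,\ell\{k^{1/2}(\widetilde\gamma_n-\gamma_{n,s})\}\ge\int\ell\,dN(0,V_*(\rho)).$$

**Remark 4.4** Let $\gamma>-1/2$. Maximum likelihood applied to $\theta k$ independent cluster maxima has variance $V(\gamma)/\theta$ (Smith, 1987). Applied to all exceedances, it has variance $V(\gamma)\theta EK^2$ under the conditions of Drees (2003). We have
$$V_*\le V(\gamma)/\theta\le V(\gamma)\,\theta EK^2.$$
The first inequality is strict if and only if $P(0<\xi_t<\xi_0)>0$ for some $t$. In that case, for large $y$, a nondecreasing function $g\in\mathcal G_y$ of $R_t$ has $E\dot g>0$. In the opposite case $\dot g(R)=0$ for all $g$. For $\gamma\le-1/2$, the cluster maxima alone already give the bound.

**Remark 4.5** If $K=1$ and $k=o(n^{2/3})$, the arrays of Theorem 4.3 can be taken to consist of independent observations. The values (1.1) are then lower bounds for all estimators that are regular along these arrays. This is a form of the conjecture of Segers (2005; Remark 4.4 of the 2002 preprint). For independent data and $\gamma>0$, minimax bounds were obtained by Drees (2001).

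**Remark 4.6** All comparisons are made at the same $k$. Condition 3.4 concerns the joint tails, and may allow fewer exceedances than a marginal condition would. A finite $\rho$ must be known or estimated separately. We give no explicit rate for $\overline p_n$ and make no claim about finite samples.

## 5 Examples

**Example 5.1** Suppose that some $R_t$ has an atom at a point $c$ with $0<c<\sup q$. Nondecreasing functions $g$ of $R_t$ with values in $[0,1]$ and large slope at $c$ show that $I(y)=\infty$ when $q(y)>c$. Hence $V_*=\gamma^2/\theta$. At $\gamma=0$, the estimator of Theorem 4.2(ii) then has error $o_p(k^{-1/2})$.

For instance, let $X_t=h_\gamma(W_t)$, where $W_t=\max\{cW_{t-1},(1-c)\varepsilon_t\}$, $0<c<1$, and the $\varepsilon_t$ are independent unit Fréchet variables. This sequence is geometrically $\beta$-mixing, and $P(W_j>x\mid W_0>x)=O(c^j+1/x)$. By max-stability, the normalized joint tail probabilities of $Z_t=h_\gamma(kW_t/n)$ converge at rate $k/n$. So the conditions hold with $\rho=-\infty$ for $k=\lfloor n^\delta\rfloor$, $0<\delta<2/3$.

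Here $R_t=q(t\log(1/c))$ for $t\ge0$ and $R_t=\infty$ for $t<0$, so that $P(K>j)=c^j$. The three variances of Remark 4.4 are
$$\frac{\gamma^2}{1-c},\qquad\frac{(1+\gamma)^2}{1-c},\qquad\frac{(1+\gamma)^2(1+c)}{1-c}.$$

**Example 5.2** Let $R_1$ be Weibull with shape $\alpha$ and cumulative hazard $\Lambda$, and let $R_t=\infty$ for $t\notin\{0,1\}$. The scale score under censoring at $q(y)$ is $\alpha[\Lambda(R_1\wedge q(y))-1\{R_1<q(y)\}]$. Hence $I(y)=\alpha^2P(R_1<q(y))$. At $\gamma=0$ we obtain $J=\alpha^2(1/\theta-1)$ and
$$V_*=\frac1{\theta+\alpha^2(1-\theta)}.$$
Compared with the value $V(0)=1$ for independent data, clustering helps if $\alpha>1$ and hurts if $\alpha<1$.

## A Proofs

Theorem 4.1 is proved in Appendix B, which uses only Lemmas A.1 and A.3 from this appendix. The letter $C$ denotes varying constants.

For $s\ge0$, let $\tau_s$ act on each coordinate by $x\mapsto e^{-\gamma s}\{x-h_\gamma(e^s)\}$. If $\phi\in\mathcal T$, then $\phi\circ\tau_s\in\mathcal T$ and
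$$\frac d{ds}\,\phi\circ\tau_s=-(T\phi)\circ\tau_s=-T(\phi\circ\tau_s).\tag{A.1}$$
We also write $\phi^{u,\lambda}(x)=\phi((x-u)/\lambda)$. For $\phi\in\mathcal T_d$ and $(u,\lambda)$ near $(0,1)$, this function lies in $\mathcal T_{2d}$.

**Lemma A.1** *Let $\phi\in\mathcal T$, $s\ge0$ and $c\in\mathbb R$.*

*(i) $\nu(\phi\circ\tau_s)=e^{-s}\nu(\phi)$ and $\|\phi\circ\tau_s\|^2=e^{-s}\|\phi\|^2$.*

*(ii) $\nu(T\phi)=\nu(\phi)$ and $\|(T-c)\phi\|=\|(T-1+c)\phi\|$.*

*(iii) If $\nu(D_0\phi)=0$, then $\nu(D_0(1-T)\phi)=\nu(D_1(1-T)\phi)=0$.*

*(iv) If $\nu(D_0\phi)=0$, then $\nu(D_0(\phi\circ\tau_s))=0$ and $\nu(D_1(\phi\circ\tau_s))=e^{-s}\nu(D_1\phi)$.*

*Proof.* Put $x_t(y)=e^{\gamma y}\{q(y)-R_t\}$. Then $S\phi(\xi)=S\phi(x(Y))$, $\tau_sx(y)=x(y-s)$, and $S\phi(x(y))=0$ for $y\le0$. Lack of memory of $Y$ gives (i).

Differentiate (i) at $s=0$, using domination by $CK$ and $CK^2$. This gives $\nu(T\phi)=\nu(\phi)$ and $2\langle T\phi,\phi\rangle=\|\phi\|^2$. So $\|(T-c)\phi\|^2=\|T\phi\|^2-c(1-c)\|\phi\|^2$, which proves (ii).

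Part (iii) follows from (ii) and the relations $D_0T=TD_0+\gamma D_0$ and $D_1T=TD_1-D_0$. Part (iv) follows from (i) and
$$D_0(\phi\circ\tau_s)=e^{-\gamma s}(D_0\phi)\circ\tau_s,\qquad D_1(\phi\circ\tau_s)=\{D_1\phi+q(s)D_0\phi\}\circ\tau_s.\qquad\square$$

The next lemma uses the usual blocking argument for tail array sums. Put
$$\nu_n(\phi)=\frac1k\sum_{t=1}^n\phi(Z_{t+\cdot}),\qquad\mathbb G_n=k^{1/2}(\nu_n-E\nu_n),\qquad\Gamma_n(\phi,\chi)=\frac1k\sum_{i\le n/m_n}S_i(\phi)S_i(\chi),$$
where $S_i(\phi)$ is the sum of $\phi(Z_{t+\cdot})$ over the $i$th block of length $m_n$.

**Lemma A.2** *Assume Conditions 3.1 and 3.2. Let $\phi,\chi\in\mathcal T$, and let $(u,\lambda)$ be random and converge to $(0,1)$ in probability. Then*

*(i) $\mathbb G_n(\phi)\Rightarrow N(0,\|\phi\|^2)$;*

*(ii) $\mathbb G_n(\phi^{u,\lambda})-\mathbb G_n(\phi)\xrightarrow{p}0$;*

*(iii) $\nu_n(\phi^{u,\lambda})\xrightarrow{p}\nu(\phi)$ and $\Gamma_n(\phi^{u,\lambda},\chi^{u,\lambda})\xrightarrow{p}\langle\phi,\chi\rangle$.*

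*Proof.* Write $m=m_n$ and let $\phi,\chi\in\mathcal T_d$. Since $m=o(k^{1/2})$, the incomplete last block can be ignored.

By (3.1), the number of positive $Z_t$ among $j\le2m$ consecutive times has second moment at most $Cjk/n$. The same bound therefore holds for a sum of $j\le m$ consecutive terms $\phi(Z_{t+\cdot})$, with $C$ depending only on $d$ and $\sup|\phi|$. Next,
$$\frac n{km}E[S_1(\phi)S_1(\chi)]=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\frac nkE[\phi(Z)\chi(Z_{j+\cdot})]\to\langle\phi,\chi\rangle.\tag{A.2}$$
Indeed, each term converges by Condition 3.1, the limits add up to $\langle\phi,\chi\rangle$, and (3.1) controls large $|j|$. Also, $ES_1(\phi)=O(mk/n)$, so (A.2) holds for covariances too.

Consider at most $n/m$ stretches of $((Z_t)_+)$ at mutual distance at least $l_n$. Their joint law is within $(n/m)\beta_n(l_n)\to0$ of the product law in total variation (Eberlein, 1984). We may therefore treat such stretches as independent.

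(i) Split the last $l_n+2d$ terms off each block. Treated as independent, these short pieces contribute a variance $O(l_n/m)$ to $\mathbb G_n(\phi)$. The long pieces can be treated as independent too. After normalization they are bounded by $Cm/k^{1/2}\to0$, and their total variance tends to $\|\phi\|^2$ by (A.2). Lindeberg's theorem applies.

(ii) Let $G(u,\lambda)$ be the contribution to $\mathbb G_n(\phi^{u,\lambda})$ of the odd blocks, or of the even ones, treated as independent. By the moment bound, $\partial_uG$, $\partial_\lambda G$ and $\partial_u\partial_\lambda G$ are bounded in $L^2$, uniformly in $n$ and in nonrandom $(u,\lambda)$ near $(0,1)$. On the square of half-width $\delta$ around $(0,1)$,
$$\sup|G-G(0,1)|\le\int|\partial_uG(u,1)|\,du+\int|\partial_\lambda G(0,\lambda)|\,d\lambda+\iint|\partial_u\partial_\lambda G|.$$
The right-hand side has mean at most $C\delta$, which proves (ii).

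(iii) First let $(u,\lambda)=(0,1)$. The claim for $\nu_n$ follows from (i) and Condition 3.1. The claim for $\Gamma_n$ follows from (A.2), since its odd and even parts have variance $O(m^2/k)$ under independence. In general,
$$|\phi^{u,\lambda}(x)-\phi(x)|\le C(|u|+|\lambda-1|)\,1\{\max_{|t|\le d}x_t>0\}$$
near $(0,1)$. By the moment bound, the resulting changes are $o_p(1)$. $\square$

*Proof of Theorem 3.3.* Apply Lemma A.2(iii) to smoothed indicators. It gives $k^{-1}\#\{t\le n:Z_t>x\}\xrightarrow{p}1-H_\gamma(x)$ for $x>0$. Hence $(Q_j-b_n)/a_n\xrightarrow{p}h_\gamma(j)$ for $j=2,4,8$, and $(Q_1-b_n)_+/a_n\xrightarrow{p}0$. The first claim follows.

Now take $u=(\overline b-b_n)/a_n$ and $\lambda=\overline a/a_n$. Then $\widehat\nu(\phi)=\nu_n(\phi^{u,\lambda})+O(1/k)\xrightarrow{p}\nu(\phi)$, the error coming from the two ends of the sample. Conclude by (2.2). $\square$

*Proof of Proposition 3.5.* Let $\nu^x(\phi)=xE\phi((X-U(x))/a(x))$. Every $\phi\in\mathcal T_d$ can be written as
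$$\phi(x')=\sum_{I\neq\emptyset}\int_{[1/d,d]^I}\partial_I\phi(z)\,1\{x'_t>z_t,\ t\in I\}\,dz,$$
where $I\subset\{-d,\dots,d\}$, $\partial_I$ is the mixed partial derivative, and $z_t=0$ for $t\notin I$. By (b), $\{\nu^x(\phi)-\nu(\phi)\}/A(x)$ therefore converges to a linear functional $\mu(\phi)$. The convergence is uniform on $C^{2d+1}$-bounded subsets of $\mathcal T_d$, and $\mu$ is continuous in that norm. Since $F\in D(G_\gamma)$ implies $x\{1-F(U(x))\}\to1$, Condition 3.1 follows. Also, $B=A_0\,\mu\circ(1-T)$.

Let $\nu(D_0\phi)=0$, and put $\chi=(1-T)\phi$ and $\chi_s=\chi\circ\tau_s$. By Lemma A.1, $\nu$ annihilates $\chi_s$, $D_0\chi_s$ and $D_1\chi_s$. By (a),
$$\nu^{xe^s}(\chi)=e^s\nu^x(\chi_s^{u,\lambda})$$
for some $u$ and $\lambda$ with $|u|+|\lambda-1|=O(A(x))$. Taylor's formula gives $\nu(\chi_s^{u,\lambda})=O(A(x)^2)$. Dividing the display by $A(x)$, we obtain $e^{\rho s}\mu(\chi)=e^s\mu(\chi_s)$ in the limit. Differentiation at $s=0$ yields $\rho\mu(\chi)=\mu((1-T)\chi)$. Hence $B(P_\rho\phi)=A_0\mu(P_\rho\chi)=0$. $\square$

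*Proof of Theorem 3.6.* Take $u,\lambda$ as in the proof of Theorem 3.3, and put $\sigma=(1+\gamma_nu)/\lambda\xrightarrow{p}1$. Define $e_n(\phi)=\widehat\nu((1-\sigma D_0-\gamma_nD_1)\phi)$. The chain rule gives
$$\{(1-\sigma D_0-\gamma_nD_1)\phi\}^{u,\lambda}=(1-T_{\gamma_n})(\phi^{u,\lambda}).$$
By Lemma A.2, applied to $\phi$, $D_0\phi$ and $D_1\phi$,
$$k^{1/2}e_n(\phi)=\mathbb G_n((1-T)\phi)+B_n(\phi^{u,\lambda})+o_p(1).$$
With uniform convergence of all derivatives, each $\mathcal T_d$ is a Fréchet space, on which the continuous functionals $B_n$ converge pointwise. They are equicontinuous by the Banach–Steinhaus theorem. Hence $B_n(\phi^{u,\lambda})\xrightarrow{p}B(\phi)$.

Definition 2.2 gives the exact relation
$$\widehat\gamma_{n,k}(\chi_n,\chi_0)-\gamma_n=\frac{e_n(\chi_n)\widehat\nu(D_0\chi_0)-e_n(\chi_0)\widehat\nu(D_0\chi_n)}{\widehat\nu(D_1\chi_n)\widehat\nu(D_0\chi_0)-\widehat\nu(D_1\chi_0)\widehat\nu(D_0\chi_n)}.$$
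Expand $\chi_n$ in a basis, and use $\widehat\nu(D_0\chi_n)\xrightarrow{p}0$ and $\widehat\nu(D_1\chi_n)\xrightarrow{p}1$. This gives
$$k^{1/2}\{\widehat\gamma_{n,k}(\chi_n,\chi_0)-\gamma_n\}=\mathbb G_n((1-T)\chi)+B(\chi)+o_p(1).\tag{A.3}$$
Lemma A.2(i) finishes the proof. $\square$

*Proof of Theorem 4.2.* (i) Every $\phi\in\mathcal T_d$ equals $G(f_d(x_{-d}),\dots,f_d(x_d))$ for a smooth $G$ on the unit cube with $G(0)=0$. The Bernstein polynomials of $G$ show that $\phi$ is a $C^2$ limit, within $\mathcal T_{d+1}$, of elements of the span $\mathcal S$ of the $\phi_j$.

Consequently $\nu\circ D_0$ and $\nu\circ D_1$ are linearly independent on the span of $\phi_1,\dots,\phi_{p_0}$, for some $p_0$. An approximation to $\phi\in\mathcal A$ can then be moved into $\mathcal A$ by adding a vanishing element of that span. By Theorem 4.1,
$$\inf\{v(P_\rho\phi):\phi\in\mathcal A\cap\mathcal S\}=V_*(\rho).\tag{A.4}$$

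Let $p\ge p_0$. The vector $\widehat w$ minimizes $w^\top\widehat\Gamma w+|w|^2/p$ subject to $\widehat\Delta^\top w=(0,1)^\top$. By Lemma A.2(iii) and Theorem 3.3, $\widehat\Gamma$ and $\widehat\Delta$ converge in probability, the latter to a matrix of rank two. Hence $\sum\widehat w_j\phi_j\xrightarrow{p}\phi^{(p)}$, where $\phi^{(p)}$ minimizes $v(P_\rho\phi)+|w|^2/p$ over $\phi=\sum_{j\le p}w_j\phi_j\in\mathcal A$. Also, $\widehat w^\top\widehat\Gamma\widehat w\xrightarrow{p}V_p:=v(P_\rho\phi^{(p)})$. Comparison with any fixed element of $\mathcal A\cap\mathcal S$, together with (A.4), gives $V_p\to V_*(\rho)$.

The numbers $\nu(D_0\phi_j)$, $j\le p$, are nonnegative and not all zero. So Theorem 3.6 applies with $\chi=P_\rho\phi^{(p)}$, for which $B(\chi)=0$.

(ii) By (A.3), $k^{1/2}(\widehat\gamma^{(p)}-\widehat\gamma^{(p')})$ has a centered normal limit. Since $\mathcal A$ is convex, the parallelogram law bounds its variance by $2V_p+2V_{p'}-4V_*(\rho)$. Choose $\overline p_n\to\infty$ so slowly that the Lévy distances to these limits tend to zero uniformly over $p_0\le p,p'\le\overline p_n$. Then, for every $\varepsilon>0$,
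$$\lim_{p\to\infty}\limsup_{n\to\infty}P\{k^{1/2}|\widehat\gamma^{(p_n)}-\widehat\gamma^{(p)}|>\varepsilon\}=0.$$
This property and the consistency of $1/\overline\rho$ carry over to contiguous arrays. Now apply (i). $\square$

The next lemma supplies the least favorable direction. Write $v_*(\rho)=\inf_{\phi\in\mathcal A}v(P_\rho\phi)$.

**Lemma A.3** *Let $\rho\in[-\infty,0)$ and $v_*(\rho)>0$. There is $\psi=\psi(Y,R)$ with $E\psi=0$ and $\theta E\psi^2=1/v_*(\rho)$ such that*
$$\nu(D_1\phi)=\theta E[\psi\,S(1-T)P_\rho\phi(\xi)]\qquad\text{whenever }\nu(D_0\phi)=0.$$

*Proof.* For such $\phi$, the variables $S(1-T)P_\rho\phi(\xi)$ are centered and form a linear space. By the definition of $v_*(\rho)$, the map sending this variable to $\nu(D_1\phi)$ is well defined and has norm $v_*(\rho)^{-1/2}$ for the inner product $\theta E[\,\cdot\,\cdot\,]$. Apply the Riesz representation theorem in the closure of the space. $\square$

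*Proof of Theorem 4.3.* Take $\psi$ from Lemma A.3. By Theorem 4.1, $\theta E\psi^2=1/V_*(\rho)$. Truncate $\psi$ at $\pm k^{1/4}$ and center it, to obtain $\psi_n\to\psi$ in $L^2$. For fixed $s$ and large $n$, the function $1+sk^{-1/2}\psi_n$ is a probability density with values in $[1/2,2]$.

*Construction.* Let $d_n=\lfloor l_n/9\rfloor$, and let $\xi^{(n)}$ be $\xi$ with the coordinates $|t|>d_n$ set to zero. Mark each integer independently with probability $\pi_n=\theta k/n$. Attach to each marked time an independent pair $(Y,R)$, drawn with density $1+sk^{-1/2}\psi_n$ relative to its original law. If no other mark lies within distance $3d_n$, place the positive values of $\xi^{(n)}$ around that time. At all remaining times, let the $X_t$ be independent and uniform on $(-1,0)$. Take $a_n=1$ and $b_n=0$.

*The conditions.* The sequence is stationary and $8d_n$-dependent, so $\beta_n(l_n)=0$. Distinguishing pairs from one cluster and from two, we can bound the normalized sum in (3.1) by
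$$2\theta E\,\#\{(i,j):\xi_i\xi_j>0,\ j-i\ge j_0\}+Cm_nk/n.$$
Since $EK^2<\infty$, Condition 3.2 holds.

Different clusters are more than $d_n$ apart. For $\phi\in\mathcal T$ and large $n$, therefore,
$$\frac nkE_{n,s}\phi(X)=(1-\pi_n)^{6d_n}\,\theta E[(1+sk^{-1/2}\psi_n)S\phi(\xi^{(n)})].$$
The same formula holds for the indicator of $\{x_0>0\}$. The first factor tends to one, and Condition 3.1 follows.

Since $\xi^{(n)}$ is itself a cluster with index $\gamma$, we have $E[S(1-T)\phi(\xi^{(n)})]=0$ exactly. With $\gamma_n=\gamma_{n,s}$, dominated convergence gives
$$B_n(\phi)\to B(\phi)=s\{\theta E[\psi\,S(1-T)\phi(\xi)]-\nu(D_1\phi)\}.$$
By Lemmas A.3 and A.1(iii), $B(P_\rho\phi)=0$ whenever $\nu(D_0\phi)=0$.

To place the margin in $D(G_{\gamma_{n,s}})$, apply to all $X_t$ an increasing map that is the identity below $h_\gamma(k^2)$ and gives the excesses over that level the law $H_{\gamma_{n,s}}$. Only clusters with $Y>2\log k$ are affected. So $(n/k)E_{n,s}\phi(X)$ changes by at most $CE[K1\{Y>2\log k\}]=O(1/k)$, and the law of the sample changes by $O(1/k)$ in total variation. The resulting array $\mathbb P_{n,s}$ lies in $\mathcal P$, and the map can be ignored from now on.

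*The likelihood.* The sample is a function of the uniform variables and of the marks and pairs at times $1-l_n,\dots,n+l_n$. In this larger experiment, the log-likelihood ratio of $s$ against $0$ is $\sum\log(1+sk^{-1/2}\psi_n)$, summed over the marked times. We have $k^{-1/2}\sup|\psi_n|\to0$. Hence
$$\Xi_n=k^{-1/2}\sum\psi_n\Rightarrow N(0,\theta E\psi^2),\qquad k^{-1}\sum\psi_n^2\xrightarrow{p}\theta E\psi^2$$
under $s=0$, by the theorems of Lindeberg and Chebyshev. The log-likelihood ratio thus equals $s\Xi_n-s^2/\{2V_*(\rho)\}+o_p(1)$.

This is local asymptotic normality with information $1/V_*(\rho)$, and it implies mutual contiguity. Claims (i) and (ii) are the convolution and local asymptotic minimax theorems for such experiments (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5).

In the setting of Remark 4.5, take $d_n=0$. The observations are then independent, and the formula for $(n/k)E_{n,s}\phi(X)$ holds up to $O(k/n)=o(k^{-1/2})$. $\square$

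## B Proof of Theorem 4.1

We work in the coordinates $(y,R)$, where $x_t=e^{\gamma y}\{q(y)-R_t\}$. A dot denotes the operator $\sum_tR_t\,\partial/\partial R_t$. For $a\in\mathbb R$ and $\beta=1-\gamma a$,
$$T\Phi=\partial_y\Phi,\qquad(aD_0+D_1)\Phi=(a+\beta q)\,\partial_y\Phi+\beta q'\,\dot\Phi.\tag{B.1}$$
This is checked by taking $\Phi=x_t$.

For $\phi\in\mathcal T$, let $\Phi(y)=S\phi(x)$, a random function of $y$, and put $\Omega=\Phi-\partial_y\Phi$. Inside an expectation, an omitted argument is $Y$. Thus $v(\phi)=\theta E\Omega^2$.

We have $e^{-y}\Omega=-\partial_y(e^{-y}\Phi)$ and $\Phi(0)=0$. For a smooth function $u$, put $u^\sharp(y)=\int_0^yu-u(y)$. Integration by parts gives
$$E[u\Omega]=E[u'\Phi],\qquad E[u\,\partial_y\Phi]=E[u^\sharp\Omega],\tag{B.2}$$
provided that $u$, $u'$ and $u^\sharp$ are square integrable at $Y$. The boundary term at $N$ is an integrable function of $N$, so it vanishes along some sequence $N\to\infty$.

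When $\gamma>-1/2$, we shall use three elementary facts. First,
$$Eq=\frac1{1+\gamma},\qquad\kappa:=\operatorname{Var}q(Y)=\frac1{(1+\gamma)^2(1+2\gamma)}.$$
Second, for $u$ in the span of $1$ and $q$, integration by parts gives
$$Eu^\sharp=0,\qquad E(u^\sharp)^2=Eu^2.\tag{B.3}$$
Third, let $\overline q(r)=E[q(Y)\mid Y>r]$ and $\omega_r(y)=\{q(y)-\overline q(r)\}1\{y>r\}$. From $q(r+y)=q(r)+e^{-\gamma r}q(y)$ we get
$$E\omega_r=0,\qquad E[q\omega_r]=E\omega_r^2=\kappa e^{-(1+2\gamma)r}.\tag{B.4}$$

Finally, let $\mathcal F_y=\sigma(R_t\wedge q(y):t\in\mathbb Z)$. The algebra $\mathcal G_y$ contains the constants and generates $\mathcal F_y$, so it is dense in $L^2(\mathcal F_y)$. The function $I$ is nondecreasing and left-continuous. If it is finite everywhere, there are unique $L_y\in L^2(\mathcal F_y)$ such that
$$E\dot g=E[gL_y]\quad(g\in\mathcal G_y),\qquad EL_y^2=I(y).\tag{B.5}$$
These form a centered martingale. We put $L_0=0$ and $I(0)=0$.

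**Proposition B.1** *For $\phi\in\mathcal A$, we have $v(\phi)\ge V_*$. If $\phi$ depends on one coordinate, then $v(\phi)\ge V(\gamma)/\theta$.*

*Proof.* By (B.2) and (2.2),
$$\theta E[(Y-1)\Omega]=\nu(\phi)=\gamma.\tag{B.6}$$
Hence $v(\phi)\ge\gamma^2/\theta$. This proves both claims if $\gamma\le-1/2$, and the first one if $J=\infty$.

Let $\gamma>-1/2$ and $\zeta_0=(q-Eq)^\sharp$. By (B.3), $\zeta_0(Y)$ is orthogonal to $1^\sharp=Y-1$ and has second moment $\kappa$. Note that $|q'\dot\Phi|\le Cq(Y)K$ is integrable. Insert (B.1) with $a=0$ into $\nu(D_1\phi)=1$, and use (B.2) and (B.6). The result is
$$\theta E[\zeta_0\Omega]+\theta E[q'\dot\Phi]=\frac1{1+\gamma}.\tag{B.7}$$

If $\phi$ depends on one coordinate, then $q'\dot\Phi=-\sum_{t:\xi_t>0}R_t\phi'(\xi_t)$. This has mean zero, by (2.1) and because $\int\phi'\,dH_\gamma=\nu(D_0\phi)=0$. Bessel's inequality then gives $\theta^2E\Omega^2\ge\gamma^2+1+2\gamma$, which is the second claim.

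Now let $\phi$ be general and $J<\infty$. Let $\iota$ be the measure with $\iota[0,y)=I(y)$, so that $J=\int e^{-(1+2\gamma)r}\iota(dr)$. Using the $L^2$ integral with respect to the orthogonal increments of $L$, define
$$\Lambda_y=\int_{[0,y)}\overline q\,dL,\qquad\zeta(y)=q(y)L_y-\Lambda_y=\int_{[0,y)}\omega_r(y)\,dL_r.$$
The process $\Lambda$ is a centered martingale. The process $\zeta$ is left-continuous in $L^2$, so it has a jointly measurable version. The variable $\zeta(Y)$ is orthogonal to all square integrable functions of $Y$, and $E\zeta^2=\kappa J$ by (B.4).

Each summand of $\Phi(y)$ belongs to $\mathcal G_y$. By dominated convergence, (B.5) gives $E[L_N\Phi(y)]=E\dot\Phi(y)$ for $y\le N$. Since $\Omega(y)$ is $\mathcal F_y$-measurable,
$$\begin{aligned}\int_0^Ne^{-y}E[\zeta(y)\Omega(y)]\,dy&=E\int_0^Ne^{-y}\{q(y)L_N-\Lambda_N\}\Omega(y)\,dy\\&=\int_0^Ne^{-y}q'(y)E\dot\Phi(y)\,dy-e^{-N}E[\zeta(N)\Phi(N)].\end{aligned}$$
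The last term is integrable in $N$, so it vanishes along some sequence $N\to\infty$. Hence $E[q'\dot\Phi]=E[\zeta\Omega]$.

By (B.7), $\theta E[(\zeta_0+\zeta)\Omega]=1/(1+\gamma)$. The variable $\zeta_0+\zeta$ is orthogonal to $Y-1$ and has second moment $\kappa(1+J)$. Bessel's inequality gives
$$\theta^2E\Omega^2\ge\gamma^2+\frac{1+2\gamma}{1+J}.\qquad\square$$

For the opposite inequality we argue by duality. Put $v_*=v_*(-\infty)$. We may suppose that $v_*>0$, and we take $\psi$ from Lemma A.3. A linear functional that vanishes on the kernel of $\nu\circ D_0$ is a multiple of $\nu\circ D_0$. So there is $a\in\mathbb R$ such that, with $D=aD_0+D_1$,
$$E[SD\phi(\xi)]=E[\psi\,S(1-T)\phi(\xi)],\qquad\phi\in\mathcal T.\tag{B.8}$$
We first extend this identity to functions anchored at the cluster maximum.

**Lemma B.2** *Let*
$$\varphi(x)=\alpha_0(x_0)\,g\Big(\Big(\frac{x_0-x_t}{1+\gamma x_0}\Big)_t\Big),$$
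*where either $g\in\mathcal G_r$ and $\alpha_0\in C_c^\infty(h_\gamma(e^r),h_\gamma(\infty))$ for some $r>0$, or $g=1$ and $\alpha_0\in C_c^\infty(0,\infty)$. Then $E[D\varphi(\xi)]=E[\psi\,(1-T)\varphi(\xi)]$.*

*Proof.* Let $\eta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\phi(x)=\varphi(x)\prod_{t=1}^d\eta(N(x_0-x_{-t}))\,\{1-\eta(N(x_t-x_0))\}.$$
For large $d$ and $N$, this is a test function. Indeed, it vanishes if some $x_t$, $|t|\le d$, is large. It is also constant in each coordinate below a small positive level, because in the first case $x_0/(1+\gamma x_0)>q(r)$ on the support of $\alpha_0$.

The operator $D_0$ annihilates each cutoff factor. The operator $D_1$ turns it into $\pm z\eta'(z)$ with $z=\pm N(x_0-x_t)$. This is bounded and tends to zero pointwise as $N\to\infty$, even when $x_0=x_t$.

Let $N\to\infty$ in (B.8), using domination by $CK(1+|\psi|)$. What remains on the two sides are the sums of $D\varphi(\xi_{j+\cdot})$ and of $(1-T)\varphi(\xi_{j+\cdot})$ over those $j$ at which $\xi_{j-d},\dots,\xi_{j+d}$ has its first maximum. These sums are bounded by $CK$ uniformly in $d$. For large $d$, only $j=0$ contributes. Let $d\to\infty$. $\square$

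**Proposition B.3** *We have $v_*\le V_*$.*

*Proof.* Put $\beta=1-\gamma a$. Let $g\in\mathcal G_r$, and let $\omega\in C_c^\infty(r,\infty)$ satisfy $E\omega=0$. Then $\alpha(y)=e^y\int_y^\infty\omega(z)e^{-z}dz$ belongs to $C_c^\infty(r,\infty)$, and $\alpha-\alpha'=\omega$. Apply Lemma B.2 with $\alpha_0(M)=\alpha(Y)$, so that $\varphi(\xi)=\alpha(Y)g(R)$. By (B.1) and integration by parts,
$$E[\psi\omega g]=E[(a+\beta q)^\sharp\omega]\,Eg+\beta E[q\omega]\,E\dot g.\tag{B.9}$$
Taking $g=1$ shows that $\psi_0=E[\psi\mid Y]$ equals $(a+\beta q)^\sharp(Y)$ plus a constant.

*The case $\gamma\le-1/2$.* The function $(a+\beta q)^\sharp$ is the sum of an affine function and $\beta(1+\gamma)\gamma^{-2}e^{-\gamma y}$. If $\gamma\ne-1$, square integrability of $\psi_0$ forces $\beta=0$.

If $\gamma=-1$, then $M$ is uniform on $(0,1)$, and Lemma B.2 gives
$$E[(a+M)\alpha_0'(M)]=E[\psi\{\alpha_0(M)-(1-M)\alpha_0'(M)\}].$$
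Take $\alpha_0(x)=\eta_0(N(x-1))$, where $\eta_0\in C_c^\infty(-1,1)$ and $\eta_0(0)=1$. As $N\to\infty$, the left side tends to $a+1=\beta$ and the right side to zero. So again $\beta=0$.

Thus $a=1/\gamma$, and $1/v_*=\theta E\psi^2\ge\theta/\gamma^2=1/V_*$.

*The case $\gamma>-1/2$.* Put $a_1=a+\beta/(1+\gamma)$. By (B.3), $E\psi_0^2=a_1^2+\beta^2\kappa$. By (B.9), the remainder $\psi_1=\psi-\psi_0$ satisfies
$$E[\psi_1\omega g]=\beta E[q\omega]\,E\dot g.$$

Suppose that $\beta\neq0$. Choosing $\omega$ with $E[q\omega]\neq0$ and applying the Cauchy–Schwarz inequality shows that $I(r)<\infty$ for every $r$. By (B.5) and density,
$$E[\psi_1\omega g]=\beta E[q\omega]\,E[gL_r]$$
for all $g\in L^2(\mathcal F_r)$ and all centered, square integrable $\omega$ that vanish on $(0,r]$.

For $0=r_0<\dots<r_j$, put $\widetilde\zeta=\sum_{i=1}^j\omega_{r_i}(Y)(L_{r_i}-L_{r_{i-1}})$. By (B.4),
$$E[\psi_1\widetilde\zeta]=\beta E\widetilde\zeta^2,\qquad E\widetilde\zeta^2=\kappa\sum_{i=1}^je^{-(1+2\gamma)r_i}\{I(r_i)-I(r_{i-1})\}.$$
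Hence $E\psi_1^2\ge\beta^2E\widetilde\zeta^2$. By monotone convergence, the supremum of the last sum over all partitions is $J$. So $E\psi_1^2\ge\beta^2\kappa J$. In particular, $J=\infty$ forces $\beta=0$.

With the convention $0\cdot\infty=0$, we have shown that
$$E\psi^2\ge a_1^2+\beta^2\kappa(1+J).$$
Since $1=\gamma a_1+\beta/(1+\gamma)$, the Cauchy–Schwarz inequality gives
$$1\le\Big\{\gamma^2+\frac{1+2\gamma}{1+J}\Big\}E\psi^2=\frac{V_*}{v_*}.\qquad\square$$

*Proof of Theorem 4.1.* Propositions B.1 and B.3 give (i) and (iii).

For (ii), note that $P_\rho=(T-1+\rho)/\rho$ and $P_{1-\rho}=(T-\rho)/(1-\rho)$. Lemma A.1(ii), applied to $(1-T)\phi$, gives
$$v(P_\rho\phi)=(1-1/\rho)^2\,v(P_{1-\rho}\phi).$$
Since $P_{1-\rho}$ maps $\mathcal A$ into itself, $v_*(\rho)\ge(1-1/\rho)^2V_*$.

For the converse we mix over thresholds, as Drees (1995) and Segers (2005) did for the Pickands estimator. Given $\chi\in\mathcal A$, put
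$$\phi=\frac{1-\rho}{1-e^{(\rho-1)N}}\int_0^Ne^{\rho s}\,\chi\circ\tau_s\,ds.$$
By Lemma A.1(iv), $\phi\in\mathcal A$. By (A.1),
$$P_{1-\rho}\phi=\frac{\chi-e^{\rho N}\chi\circ\tau_N}{1-e^{(\rho-1)N}}.$$
Lemma A.1(i) gives $v(\chi\circ\tau_N)=e^{-N}v(\chi)$, so $v(P_{1-\rho}\phi)\to v(\chi)$ as $N\to\infty$. Taking the infimum over $\chi$ completes the proof. $\square$
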